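# Boolean combinations of one-clock timed automata and the power of parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verwer, de Weerdt and Witteveen showed that a non-empty symmetric difference of two one-clock deterministic timed automata contains a string of polynomial length, whereas a non-empty intersection need not. We determine on which side every Boolean function of any number of such automata falls. If its zero set is rectangular, then short strings exist and emptiness is in NL. Otherwise, shortest strings can be exponentially long and emptiness is PSPACE-complete. We also prove that the combinations form an efficiently identifiable class exactly when the function is a parity or the complement of one.

The second classification rests on results about non-deterministic one-clock automata with weights in a field. Even with binary constants, these can be tested for equivalence in polynomial time and learned in polynomial time from membership and equivalence queries.

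*Keywords:* one-clock timed automata, Boolean combinations, weighted automata, identification in the limit

## 1. Introduction

Timed automata [2] model systems whose behavior depends on when events occur. The cost of analyzing them depends sharply on the number of clocks. With constants in binary, reachability is NL-complete for one clock [15] and PSPACE-complete for two [10]. Verwer, de Weerdt and Witteveen [20] found the same gap in learning. Deterministic timed automata with one clock (1-DTAs) can be identified from polynomial time and data, and those with two clocks cannot.

Their work contains an observation that the number of clocks does not explain. Run two 1-DTAs side by side, so that two clocks are in use. If they ever disagree, they do so on a string of polynomial length. Yet the shortest string that both accept can be exponentially long. Section 7 of [20] lists which set operations on two automata behave in which way. We ask for the rule behind this list:

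> Which Boolean combinations of 1-DTAs behave like one clock, and which like two?

Let $\varphi$ be a Boolean function that combines the verdicts of $k$ 1-DTAs. Call $\varphi$ *rectangular* if, however its arguments are split into two groups, three zeros $(u,z),(u,z'),(u',z)$ force the fourth zero $(u',z')$. We prove the following.

1. If $\varphi$ is rectangular, non-empty combinations contain strings of polynomial length, and emptiness is in NL. For every other $\varphi$, shortest strings can be exponentially long, and emptiness is PSPACE-complete (Theorems 1 and 2).
2. One-clock automata with weights in a field are distinguished by strings of quadratic length, and their equivalence is decidable in polynomial time (Theorem 3).
3. These automata are learnable in polynomial time from membership and equivalence queries, with polynomial-time programs as hypotheses (Theorem 4).
4. The class of $\varphi$-combinations is efficiently identifiable if and only if $\varphi$ is affine modulo 2 (Theorem 5).

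For example, it is easy to check that $k$ 1-DTAs partition the set of timed strings. For $k\ge2$, checking only that they are disjoint, or only that they cover it, is PSPACE-complete. We use discrete time, as in [20], and extend the first two results to dense time.

The closest earlier result is Theorem 5 of [20], which treats the symmetric difference of two 1-DTAs. Its estimates multiply out to a polynomial of degree seven and place equivalence in coNP. In that special case we obtain a tight quadratic bound and NL-completeness, by independent arguments. The hardness of intersection is known in substance [4, 10, 20].

Query learners for deterministic timed automata have been given in dense time. They take exponential time unless the teacher reveals the resets [3, 21], call a constraint solver [22], or build an automaton with a separate guard for each unit interval [8]. We know of no earlier polynomial-time learner, or polynomial-time equivalence test, for weighted or unambiguous one-clock automata.

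Several of our tools are classical. Rectangular relations are those preserved by the partial Maltsev operation, and they occur in constraint satisfaction [14]. Bounding string lengths by a descending chain goes back to Moore [16]. Section 6 adapts the linear-algebraic method of Schützenberger and Tzeng [17, 19], and Section 7 builds on the learner for untimed weighted automata in [6]. Applied directly, these methods see exponentially many clock values. We avoid this by showing that reading a symbol almost commutes with letting time pass. The use we make of this resembles the displacement rank of structured matrices [13].

Sections 2 and 3 give the definitions. Section 4 contains the negative results and Sections 5 to 7 the positive ones. Section 8 draws consequences, and Section 9 concludes.

## 2. One-clock automata and their combinations

A *timed string* over a finite non-empty alphabet $\Sigma$ is a sequence $\tau=(a_1,t_1)\dots(a_n,t_n)$, where $t_i\in\mathbb N$ is the delay before $a_i$. Its *length* is $|\tau|=n$. The empty string is $\lambda$. The *size* of any object is its number of bits, with numbers in binary.

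A one-clock timed automaton has a finite set of states $Q$ and a clock $x$, which starts at 0. A transition has a source, a target, a symbol and a guard, and it may reset the clock. A guard is a conjunction of constraints $x\le c$ and $x\ge c$. A *timed state* is a pair $(q,v)$ of a state and a clock value. To read $(a,t)$, the automaton adds $t$ to the clock and fires an $a$-transition whose guard holds. A *1-DTA* $\mathcal A$ has one start state, a set of final states, and exactly one enabled transition for every timed state and symbol. Its language is $L(\mathcal A)$.

**Definition 1.** *(cells and width)* The set $C$ of *thresholds* of an automaton contains 0, the number $c$ for each constraint $x\ge c$, and the number $c+1$ for each constraint $x\le c$. The thresholds are the left ends of $|C|$ *intervals* that partition $\mathbb N$. A value $v$ is *critical* if $v+1\in C$. Each critical value forms a *cell* by itself, and the remaining values of an interval, if any, form one cell. The *width* of the automaton is the number of pairs of a state and a cell.

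There are fewer than $2|C|$ cells, so the width is less than $2|Q||C|$. Guards cannot separate two values in one interval. If $v$ is not critical and $v'$ lies in its cell, then $v,v',v+1,v'+1$ all lie in one interval.

**Definition 2.** *(combination)* Let $\varphi:\{0,1\}^k\to\{0,1\}$ and let $\mathcal A_1,\dots,\mathcal A_k$ be 1-DTAs over one alphabet. The *pattern* of $\tau$ is the vector $b$ with $b_i=1$ exactly when $\tau\in L(\mathcal A_i)$. The *$\varphi$-combination* of the automata is the set of strings whose pattern satisfies $\varphi(b)=1$. Its size is the sum of the sizes of the automata. We write $\mathcal C_\varphi$ for the class of all $\varphi$-combinations.

In statements about $\mathcal C_\varphi$, the function $\varphi$ is fixed.

**Definition 3.** *(rectangular and affine functions)* A set $R$ of $k$-tuples is *rectangular* if, for every division of the coordinates into two groups,
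$$(u,z),\ (u,z'),\ (u',z)\in R\quad\text{implies}\quad(u',z')\in R .$$
The function $\varphi$ is *rectangular* if $\varphi^{-1}(0)$ is. It is *affine* if $\varphi(b)=c+\sum_{i\in I}b_i \bmod 2$ for some constant $c$ and some set $I$.

**Example 1.** Think of $R=\varphi^{-1}(0)$ as a requirement on the verdicts, and of the combination as the set of strings that violate it. For $k=2$, the set $R$ is rectangular unless it has exactly three elements. This recovers the list in [20]. For any $k$, the solutions of a system of linear equations over an abelian group form a rectangular set. Thus "all automata agree" and "exactly one accepts" are rectangular. For $k\ge2$, "at most one accepts" and "at least one accepts" are not.

## 3. Identification from examples and from queries

A *sample* for a target is a finite set of timed strings, each labeled with the value that the target gives it. We use the model of de la Higuera [7], as does [20].

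**Definition 4.** *(efficient identification)* A class is *efficiently identifiable* if there is a polynomial-time algorithm from samples to members of the class with the following property. Every target has a sample $S_{cs}$, of size polynomial in the size of the target, such that on every sample $S\supseteq S_{cs}$ for that target the output is equivalent to the target. We call $S_{cs}$ a *characteristic set*.

A class is *polynomially distinguishable* if any two inequivalent members differ on a string of length polynomial in their sizes. This is necessary for efficient identification [20, Lemma 9]: if two targets agree on the union of their characteristic sets, the output on that union is equivalent to both. The argument applies whatever form the output takes.

In the query model [5], a learner may ask for the value of a string (a *membership query*). It may also propose a hypothesis and receive a string on which it is wrong, if there is one (an *equivalence query*). Its running time should be polynomial in the sizes of the target and of the largest counterexample. It is told nothing about clock values or resets.

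## 4. Not all combinations have short strings

Both negative results come from intersection. The first part of the next proposition is essentially in [20]. The second combines [10, 12] with a splitting of clocks that is also used in [4]. We include the constructions to show that they work for 1-DTAs in discrete time.

**Proposition 5.** *There are pairs of 1-DTAs of size $O(n)$ whose shortest common string has length $2^n$. Deciding whether two 1-DTAs accept a common string is PSPACE-hard.*

*Proof.* For the first claim, one automaton checks that every delay is 1. The other never resets, and checks that the total duration is at least $2^n$.

For the second, take a finite graph whose edges add binary integers to a counter that must stay in $[0,B]$. It is PSPACE-hard to decide whether a given vertex and counter value can be reached from the start vertex with value 0 [10]. Represent the value $c$ by two clocks $(x,y)=(c,0)$.

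- To add $p\ge0$, test $y=p\wedge x\le B$ and reset $y$.
- To subtract $p$, where $0<p\le B$, test $x=B$ and reset $x$. Then test $y=B-p$ and reset $y$. This is possible exactly when $c\ge p$, and it yields $(c-p,0)$.
- To accept at the target vertex with the target value $c$, test $x=c\wedge y=0$.

Give each transition its own symbol. Make one copy of the automaton that keeps only the constraints and resets of $x$, and another for $y$. Complete both with a rejecting sink. They accept a common string exactly when the target is reachable. □

**Theorem 1.** *If $\varphi$ is not rectangular, then there are $\varphi$-combinations of size $O(n)$ whose shortest string has length $2^n$, and emptiness for $\mathcal C_\varphi$ is PSPACE-complete.*

*Proof.* Choose a division of the coordinates such that $\varphi$ is 0 on $(u,z),(u,z'),(u',z)$ and 1 on $(u',z')$. Let $L_1,L_2$ be 1-DTA languages. For $i$ in the first group, let $\mathcal A_i$ answer $u'_i$ on $L_1$ and $u_i$ elsewhere. Its language is $L_1$, the complement of $L_1$, empty, or universal. Treat the second group in the same way, using $L_2$, $z'$ and $z$. The combination is $L_1\cap L_2$, so Proposition 5 applies.

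For membership in PSPACE, guess a string symbol by symbol and cap each clock at its largest threshold. □

**Proposition 6.** *If $\varphi$ is not affine, then $\mathcal C_\varphi$ is not polynomially distinguishable.*

*Proof.* The multilinear polynomial of $\varphi$ over $\mathbb F_2$ has a monomial containing two variables $b_i,b_j$. Fix the other variables so that the coefficient of $b_ib_j$ is 1. The remaining function of $b_i,b_j$ takes one of its values exactly once. As in the previous proof, $\mathcal C_\varphi$ then contains $L_1\cap L_2$ and $\emptyset$, or the complements of both, with descriptions of linear size. Apply Proposition 5. □

## 5. Rectangular combinations have short strings

We now show that a rectangle with one missing corner is the only obstacle. Fix a rectangular $\varphi$ and 1-DTAs $\mathcal A_1,\dots,\mathcal A_k$, and let $R=\varphi^{-1}(0)$.

A *combined timed state* $s=(s_1,\dots,s_k)$ consists of a timed state of each automaton. Its pattern records which of its states are final. We write $s+t$ for the result of waiting $t$ time units, and $sa$ for the result of reading $(a,0)$.

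Let $Z_n$ be the set of combined timed states from which every string of length at most $n$ leads to a pattern in $R$. These sets have three properties:

- **(a)** If $s\in Z_n$, then $s+1\in Z_n$.
- **(b)** $s\in Z_{n+1}$ if and only if $s+1\in Z_{n+1}$ and $sa\in Z_n$ for all $a$.
- **(c)** $Z_n$ is rectangular.

The first two hold because waiting does not change the pattern, and reading $(a,t+1)$ from $s$ is the same as reading $(a,t)$ from $s+1$. The third holds because $R$ is rectangular and each automaton acts on its own coordinate.

A *box* specifies a state and a cell for each automaton. It thus forgets the differences between clocks, which stored the counter in Proposition 5. The following lemma shows that a box nevertheless contains enough information to move one step back in time.

**Lemma 7.** *Let $s$ and $s'$ lie in the same box. If $s'\in Z_n$ and $s+1\in Z_n$, then $s\in Z_n$.*

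*Proof.* We use induction on $n$. The case $n=0$ holds because $s$ and $s'$ have the same pattern.

Let $n>0$ and fix a symbol $a$. By (b), it suffices to show $sa\in Z_{n-1}$. Now $sa$ and $s'a$ lie in the same box, and $s'a\in Z_{n-1}$. By the induction hypothesis, it therefore suffices to show $sa+1\in Z_{n-1}$.

Let $U$ be the set of indices $i$ such that the clock value of $s_i$ is not critical and the $a$-transition from $s_i$ does not reset. For $i\in U$, the same non-resetting transition fires from $s_i$, $s_i'$, $s_i+1$ and $s_i'+1$. Hence
$$(s_i+1)a=s_ia+1\quad\text{and}\quad(s'_i+1)a=s'_ia+1 .$$
For $i\notin U$, either the value is critical and $s_i=s_i'$, or the same resetting transition fires from all four timed states. In both cases,
$$s_ia=s_i'a\quad\text{and}\quad(s_i+1)a=(s'_i+1)a .$$
We therefore have a rectangle:

| | coordinates in $U$ | other coordinates |
|---|---|---|
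| $(s'+1)a$ | $u$ | $z$ |
| $s'a+1$ | $u$ | $z'$ |
| $(s+1)a$ | $u'$ | $z$ |
| $sa+1$ | $u'$ | $z'$ |

The first three rows lie in $Z_{n-1}$ by (a) and (b). By (c), so does the fourth. □

The *itinerary* of $s$ is the set of boxes visited by $s,s+1,s+2,\dots$

**Proposition 8.** *A combined timed state lies in $Z_n$ if and only if every box of its itinerary meets $Z_n$.*

*Proof.* Necessity follows from (a). For sufficiency, take $t$ so large that every clock of $s+t$ lies in its unbounded cell. All members of that box fire the same transitions on every string. The box meets $Z_n$, so $s+t\in Z_n$. Now apply Lemma 7 to $s+t-1,\dots,s$ in turn. □

This gives the positive half of the first classification.

**Theorem 2.** *If $\varphi$ is rectangular, then every non-empty $\varphi$-combination contains a string whose length is at most the product of the widths of the automata. Emptiness for $\mathcal C_\varphi$ is in NL, and it is NL-complete unless $\varphi$ is constant.*

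*Proof. The length.* We have
$$Z_{n+1}=\{s\in Z_0\mid (s+t)a\in Z_n\text{ for all }t,a\}.$$
So the decreasing sequence $Z_0,Z_1,\dots$ is constant as soon as two consecutive terms agree. If the shortest string has length $n\ge1$, the initial combined timed state lies in $Z_{n-1}\setminus Z_n$. Hence $Z_0\supsetneq\dots\supsetneq Z_n$. By Proposition 8, each of these sets meets strictly fewer boxes than the one before. Thus $n$ is at most the number of boxes.

*Storing combined timed states.* Let $D$ contain the least element of each cell of each automaton. Write $v_1,\dots,v_k$ for the clock values of $s$, and put $v_0=0$. The *type* of $s$ consists of its states and the signs of all numbers
$$v_i-v_j-(\delta-\delta'),\qquad 0\le i,j\le k,\quad \delta,\delta'\in D.$$
Clock $i$ reaches $\delta$ at time $\delta-v_i$, so the type determines the itinerary. It also determines the type of $sa$, because a reset replaces $v_i$ by $v_0$.

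The clock values of a given type are the integer solutions of a system of constraints $v_i-v_j\ge e$, where each $e$ has the form $\delta-\delta'$ or $\delta-\delta'+1$. Longest paths from vertex 0 in the constraint graph give a solution in which each $v_i$ is a sum of at most $k$ such numbers. Call a combined timed state of this form *compact*. It can be stored using $O(k^2)$ pointers into the input.

*The algorithm.* Start from the initial combined timed state. From $s$, move to any compact $s'$ whose itinerary is contained in that of $s$, or in that of some $sa$. Accept on reaching a pattern outside $R$. The boxes of an itinerary all occur at time 0 or at a time $\delta-v_i$. Checking a move therefore only requires comparing signed sums of a bounded number of input constants, which takes logarithmic space.

If the combination is empty, the algorithm starts in $\bigcap_n Z_n$ and stays there, by (b) and Proposition 8. Conversely, it can follow the computation on any string, choosing a compact state of the correct type after each delay and each symbol. So it decides non-emptiness, and NL is closed under complement.

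Finally, a non-constant $\varphi$ can be restricted to a single variable or its negation. Emptiness of finite automata then reduces to our problem. □

**Corollary 9.** *Equivalence of 1-DTAs is NL-complete.*

The degree of the polynomial in Theorem 2 cannot be bounded independently of $k$.

**Example 2.** For $g\in\{0,1\}^\ell$, put $g_0=0$ and form the pattern $(g_i\oplus g_j)_{0\le i<j\le \ell}$. Two distinct patterns differ on a cut of the complete graph on $\{0,\dots,\ell\}$, and any two cuts share an edge. So if $(u,z),(u,z'),(u',z)$ are such patterns, then $u=u'$ or $z=z'$. Every set of these patterns is therefore rectangular.

Let $\varphi$ vanish exactly on the patterns with $g\ne(1,\dots,1)$. Choose distinct primes $p_1,\dots,p_\ell$ between $n$ and $2n$. Let $L_i$ contain the strings of length $-1$ modulo $p_i$, and let $L_0=\emptyset$. The languages $L_i\triangle L_j$ have automata of width $O(n^2)$. Their $\varphi$-combination is $L_1\cap\dots\cap L_\ell$, whose shortest string has length at least $n^\ell-1$.

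## 6. Weighted automata with one clock are polynomially distinguishable

For requirements given by linear equations over a field, the product of the widths can be replaced by their sum, and determinism is not needed. Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field.

**Definition 10.** *(1-WTA)* A *1-WTA* is a possibly non-deterministic one-clock timed automaton with a weight in $\mathbb F$ on each transition, and an initial and a final weight on each state. Its function $f$ maps $\tau$ to the sum, over all computations on $\tau$, of the product of the initial, transition and final weights. Cells are formed separately in each connected component of the transition graph. The width $d$ counts the pairs of a state and a cell of its component.

This is a special case of timed automata over a semiring [9]. Disjoint union adds both the functions and the widths. In particular, a parity of any number of 1-DTAs is a 1-WTA over $\mathbb F_2$ of the same total size.

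Fix a 1-WTA. Let $C$ contain all its thresholds and let $D$ contain the least elements of all its cells, so $|D|<2|C|$. Put $N=1+\max C$ and identify all larger clock values with $N$.

Let $X$ be the vector space with the timed states as a basis. Each symbol $a$ acts linearly on the right of $X$, by reading $(a,0)$. So does a *tick* $T$, which adds 1 to the clock. A *word* is a sequence of symbols and ticks, and we identify $(a,t)$ with $T^ta$. The length of a word counts only its symbols, and runs of ticks are stored in binary. With $y_0$ the initial vector and $\mathrm{out}$ the linear form given by the final weights, we have $f(w)=\mathrm{out}(y_0w)$. Trailing ticks do not affect this value.

Let $\pi:X\to\mathbb F^d$ add up the coefficients within each pair of a state and a cell. Put
$$\kappa_a=Ta-aT .$$

**Lemma 11.** *Each of $\mathrm{out}(y)$, $\pi(ya)$ and $y\kappa_a$ is a linear function of $\pi(y)$. Moreover, $y\kappa_a$ involves only clock values in $C\cup\{1\}$.*

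*Proof.* For the first claim, we check that for $y=(q,v)$ the three quantities depend only on $q$ and the cell of $v$. This is clear for the first two.

If $v$ is not critical, the same transitions are enabled at $v$ and $v+1$. A non-resetting transition then contributes 0 to $(q,v)\kappa_a$. A resetting transition to $q'$ contributes its weight times $(q',0)-(q',1)$. The result is the same throughout the cell.

If $v$ is critical, its cell is a singleton, and $(q,v)\kappa_a$ involves only the values $0$, $1$ and $v+1\in C$. □

For $y\in X$, let $\Theta(y)$ contain $N$ and all $t$ with $\pi(yT^t)\ne\pi(yT^{t+1})$. For each of the latter, $v+t+1\in D$ for some clock value $v$ occurring in $y$. So $\Theta(y)$ can be computed in polynomial time from the non-zero entries of $y$. Every value of $\pi(yT^t)$ is attained at some $t\in\Theta(y)$.

> **Algorithm 1.** Finding spanning words: $\mathrm{span}(y)$
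>
> 1. Set $P:=\{\lambda\}$.
> 2. Set $W:=\{uT^t\mid u\in P,\ t\in\Theta(yu)\}$. Let $V$ be the space spanned by $\{\pi(yw)\mid w\in W\}$.
> 3. If $\pi(ywaT^t)\notin V$ for some $w\in W$, $a\in\Sigma$ and $t\in\Theta(ywa)$, add $wa$ to $P$ and go to step 2.
> 4. Return $W$.

**Proposition 12.** *Algorithm 1 runs in polynomial time. The returned words have length at most $d$ and time values at most $N$. On termination, $\pi(yw)\in V$ for every word $w$.*

*Proof.* Each addition to $P$ increases the dimension of $V$, so there are at most $d$ additions. This bounds the lengths. Reading a symbol introduces at most one new clock value, namely 0. So all vectors have polynomially many non-zero entries, each of polynomial size.

For the last claim, let $Z_n$ now be the subspace of all $z\in X$ such that $\pi(zw)\in V$ for every word $w$ of length at most $n$. Put $Z_{-1}=X$. Each $Z_n$ is closed under $T$, and
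$$z\in Z_{n+1}\iff \pi(z)\in V,\quad zT\in Z_{n+1},\quad za\in Z_n\text{ for all }a. \tag{1}$$
We need the counterparts of Lemma 7 and Proposition 8.

*(i) If $\pi(z)\in\pi(Z_n)$ and $zT\in Z_n$, then $z\in Z_n$.* We use induction on $n$, the case $n=-1$ being trivial. After subtracting an element of $Z_n$, we may assume $\pi(z)=0$. By Lemma 11, $\pi(za)=0$ and $(za)T=(zT)a\in Z_{n-1}$. Hence $za\in Z_{n-1}$, and (1) applies.

*(ii) If $\pi(zT^t)\in\pi(Z_n)$ for all $t$, then $z\in Z_n$.* Choose $z'\in Z_n$ with $\pi(z')=\pi(z)$. Then $zT^N=z'T^N\in Z_n$. Now apply (i) to $zT^{N-1},\dots,z$.

We show by induction on $n$ that $yu\in Z_n$ for all $u\in P$. Assume this for $n$. Then $V\subseteq\pi(Z_n)$. The stopping condition and (ii) give $ywa\in Z_n$ for all $w\in W$ and $a\in\Sigma$.

Fix $u\in P$ and put $z_t=yuT^t$, so that $\pi(z_t)\in V$ for all $t$. We show $z_t\in Z_{n+1}$ for $t=N,\dots,0$.

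- For $t=N$, this holds because $z_NT=z_N$ and $z_Na\in Z_n$ for all $a$.
- For smaller $t\in\Theta(yu)$, it follows from (1).
- For $t\notin\Theta(yu)$, we have $\pi(z_t)=\pi(z_{t+1})$, and it follows from (i).

This completes the induction. Taking $u=\lambda$ proves the claim. □

**Theorem 3.** *Two inequivalent 1-WTAs of widths $d_1$ and $d_2$ differ on a string of length at most $d_1+d_2$. In polynomial time, one can decide equivalence and find such a string if there is one.*

*Proof.* Take the disjoint union and negate the initial weights of the second automaton. Since $\mathrm{out}$ factors through $\pi$, the resulting function is zero if and only if it vanishes on $\mathrm{span}(y_0)$. □

The bound is optimal up to a constant factor, already for 1-DTAs.

**Example 3.** Take one symbol, a rejecting sink, and states $q_0,\dots,q_n$ and $p_1,\dots,p_n$. For $1\le j\le n$, go from $q_j$ to $p_1$ if $x=j$, and from $p_n$ to $q_{j-1}$ if $x=j$. Only the latter transitions reset. Connect $p_1,\dots,p_n$ by a path without guards. The start state is $q_n$ and the final state is $q_0$.

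The clock cannot decrease along the path, so a round of $n+1$ symbols lowers the index by at most one. The width is $O(n^2)$, and the shortest string that distinguishes this automaton from the empty language has length $n(n+1)$.

## 7. Parities are efficiently identifiable

Fix a target 1-WTA with function $f$, and keep the notation of Section 6. We extend $f$ linearly to linear combinations of words. The learner does not try to find the resets. It learns the effect of moving one symbol across one tick. Longer moves then follow from the telescoping identity
$$\sum_{l\le m<l'}T^m\kappa_aT^{t-1-m}=T^{l'}aT^{t-l'}-T^laT^{t-l}\qquad(0\le l\le l'\le t). \tag{2}$$

### 7.1. Tables and hypotheses

A *test* is an expression $\sigma$ or $\sigma\kappa_a\tau$, where $\sigma\in\Sigma^*$ has no ticks and $\tau$ is a timed string. By Lemma 11, $\mathrm{out}(ye)$ is a linear function of $\pi(y)$ for every test $e$. If $e$ is a test, then so is $ae$. After trailing ticks are dropped, $\kappa_aT^te$ is a test or a difference of two tests.

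**Definition 13.** *(table)* A *table* contains words $u_1,\dots,u_r$ and tests $e_1,\dots,e_r$ such that $H=(f(u_ie_j))_{i,j}$ is invertible. We allow $r=0$. For a linear combination $p$ of words, define the row vector, matrix and column vector
$$\psi(p)=(f(pe_j))_j,\qquad [p]=H^{-1}(f(u_ipe_j))_{i,j},\qquad \eta=H^{-1}(f(u_i))_i .$$
Let $G(t)$ consist of $\psi(T^t)$ and the matrices $[\kappa_aT^t]$ for all $a$. A number $t\ge1$ is a *jump* if $G(t)\ne G(t-1)$. The table also contains a set $J$ of jumps.

**Definition 14.** *(defect)* A *defect* is either a jump outside $J$, or a pair of a word $u$ and a test $e$ with
$$f(ue)\ne\psi(u)H^{-1}(f(u_ie))_i .$$
We *repair* a defect by adding it to the table.

**Proposition 15.** *Repairing a defect yields a table. Every jump has the form $\delta-c$ with $\delta\in D$ and $c\in C\cup\{1\}$. At most $d+2|C|(|C|+1)$ successive repairs are possible.*

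*Proof.* For a pair, the inequality says that the Schur complement of $H$ in the enlarged matrix is non-zero. So that matrix is invertible. Its rows are linear images of vectors in $\mathbb F^d$, so at most $d$ pairs can be added.

A number $t$ is a jump exactly when some $f(T^te_j)$ or $f(u_i\kappa_aT^te_j)$ differs from its value at $t-1$. So jumps remain jumps when a pair is added. These values depend only on $\pi(yT^t)$, where $y=y_0$ or $y=y_0u_i\kappa_a$. By Lemma 11, these vectors $y$ involve only clock values $c\in C\cup\{1\}$. A jump therefore requires $c+t\in D$ for one of them. □

Let $\bar t$ be the largest element of $J\cup\{0\}$ that is at most $t$, and put $K_a(t)=[\kappa_aT^{\bar t}]$. The table assigns to every word $u$ a sequence of row vectors $g_u(t)$, which is its prediction of $\psi(uT^t)$:
$$
\begin{aligned}
g_\lambda(t)&=\psi(T^{\bar t}),\qquad g_{uT}(t)=g_u(t+1),\\
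g_{ua}(t)&=g_u(t)[a]-\sum_{0\le m<t}g_u(m)K_a(t-1-m).
\end{aligned}\tag{3}
$$
Its *hypothesis* is $h(\tau)=g_\tau(0)\eta$.

**Lemma 16.** *If the table has no defect, then $g_u(t)=\psi(uT^t)$ for all $u$ and $t$, and $h=f$.*

*Proof.* No jump is missing, so $G(\bar t)=G(t)$. No pair is a defect, so $f(u)=\psi(u)\eta$ for all $u$, and $\psi(up)=\psi(u)[p]$ for $p=a$ and $p=\kappa_aT^t$. By (2),
$$\psi(uaT^t)=\psi(uT^ta)-\sum_{0\le m<t}\psi(uT^m\kappa_aT^{t-1-m}). \tag{4}$$
Comparing (3) with (4) proves the claim by induction on $u$. □

The sum in (3) can have exponentially many terms, so evaluation needs care. A *change* of a sequence $g$ is a number $t\ge1$ with $g(t)\ne g(t-1)$. We store a sequence by listing its values at 0 and at its changes.

For a budget $b\ge1$, define $h_b(\tau)$ as follows. Compute $g_u$ for the successive prefixes $u$ of the timed string $\tau$. If one of these sequences has more than $b(|\tau|+1)$ changes, stop and return 0. Otherwise return $h(\tau)$.

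**Lemma 17.** *The value $h_b(\tau)$ can be computed in time polynomial in $b$ and the sizes of $\tau$ and of the table with its values. If the table has no defect and $b\ge2|C|$, then $h_b=f$.*

*Proof.* A delay only shifts a sequence. For a symbol, write $\partial g(t)=g(t)-g(t-1)$, with $g(-1)=0$. Then (3) gives
$$\partial g_{ua}(t)=\partial g_u(t)[a]-\sum_{0\le m<t}\partial g_u(m)K_a(t-1-m).$$
The sequence $\partial g_u$ has polynomially many non-zero terms, and $K_a$ has at most $|J|$ changes. So $\partial g_{ua}$ is constant on each of polynomially many explicitly known intervals. We list its non-zero terms in increasing order until they or the budget run out. The last interval begins at most $1+\max(J\cup\{0\})$ after the last non-zero term of $\partial g_u$. So positions, like coefficients, grow by polynomially many bits in total. In particular, all listed positions are at most $(|\tau|+1)(N+b+1)$.

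For the second claim, $y_0u$ involves at most $|u|+1$ clock values. Hence $t\mapsto\psi(uT^t)$ has at most $2|C|(|u|+1)$ changes. Now apply Lemma 16. □

### 7.2. An algorithm for learning from queries

**Lemma 18.** *Given $\tau$ with $h_b(\tau)\ne f(\tau)$, one can in polynomial time, using membership queries, either find a defect or establish that $b<2|C|$.*

*Proof.* Whenever we meet a $t$ with $G(t)\ne G(\bar t)$, binary search between $\bar t$ and $t$ finds a jump outside $J$, and we are done. We assume below that this does not happen. Call $(u,t)$ an *error* if $g_u(t)\ne\psi(uT^t)$.

*Finding an error.* Suppose that the evaluation stopped early at a prefix $u$. For each of the first $b(|\tau|+1)+1$ changes $t$ of $g_u$, test whether $(u,t)$ or $(u,t-1)$ is an error. If none is, then $t\mapsto\psi(uT^t)$ has all these changes, and so $b<2|C|$. If the evaluation did not stop early, then either $(\tau,0)$ is an error or the pair $(\tau,\lambda)$ is a defect.

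*Moving the error to a shorter prefix.* An error $(\lambda,t)$ would give $G(t)\ne G(\bar t)$. So consider an error $(ua,t)$, and compare (3) with (4). Either their first terms differ or their sums differ.

In the second case we find a differing summand by binary search. A partial sum in (3) can be computed from the lists of changes. By (2), a partial sum in (4) needs only two values of $\psi$. In both cases we obtain some $m\le t$ and some $p\in\{a,\ \kappa_aT^{t-1-m}\}$ with
$$\psi(uT^mp)\ne g_u(m)[p].$$

If $(u,m)$ is an error, write $u=u'T^{t_0}$, where $u'$ is the previous prefix of $\tau$, and continue with the error $(u',t_0+m)$. This happens at most $|\tau|$ times.

Otherwise, $\psi(uT^mp)$ and $\psi(uT^m)[p]$ differ in some coordinate $j$. Since $pe_j$ is a test or a difference of two tests, one of these tests forms a defect with $uT^m$. □

**Theorem 4.** *1-WTAs are learnable in polynomial time from membership and equivalence queries, using the hypotheses $h_b$.*

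*Proof.* Start with the empty table and $b=1$. Propose $h_b$. On a counterexample, apply Lemma 18, and either repair the defect or increase $b$ by one. The budget never exceeds $2|C|$, and Proposition 15 bounds the number of repairs. So the hypothesis is correct after $O(d+|C|^2)$ rounds.

It remains to bound the size of the table. A new word is a prefix of the counterexample $\tau$ followed by ticks. A new test is $\lambda$, or arises from an old test by adding one symbol and one run of ticks and adjusting a time value by one. New time values are at most the duration of $\tau$ plus $(|\tau|+1)(N+b+1)$. At most $d$ pairs are added, so all sizes stay polynomial. □

### 7.3. Characteristic sets of polynomial size

To replace the queries by a sample, we need small defects.

**Lemma 19.** *Given a 1-WTA and a table for its function, one can decide in polynomial time whether the table has a defect. If some pair is a defect, then so is a pair whose size is polynomial in the size of the automaton alone.*

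*Proof.* Proposition 15 lists the possible jumps. For pairs, put
$$\hat y_u=y_0u-\sum_i c_i\,y_0u_i,\qquad\text{where }(c_i)_i=\psi(u)H^{-1}.$$
Then $(u,e)$ is a defect exactly when $\mathrm{out}(\hat y_ue)\ne0$. We shorten a defect in three steps.

1. For fixed $e$, this number is a linear function of $\pi(y_0u)$. So $u$ can be taken from $\mathrm{span}(y_0)$.
2. Write $e=\sigma$ or $e=\sigma\kappa_a\tau$. The number is a linear function of $\pi(\hat y_u\sigma)$. By Lemma 11, symbols act linearly on $\mathbb F^d$. Breadth-first search thus finds at most $d$ strings $\sigma$, of length less than $d$, whose vectors span all the vectors $\pi(\hat y_u\sigma)$. So $\sigma$ can be taken among them.
3. If $e=\sigma\kappa_a\tau$, then $\tau$ can be taken from $\mathrm{span}(\hat y_u\sigma\kappa_a)$, with trailing ticks dropped.

This leaves polynomially many candidates, each of length $O(d)$ and with time values at most $N$. □

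**Proposition 20.** *1-WTAs can be identified from polynomial time and data, with a hypothesis $h_b$ as output.*

*Proof.* We let the learner always choose the least defect, in the manner of Goldman and Mathias [11]. Order the pairs by size, and then lexicographically. The *ideal run* starts from the empty table and repairs the least pair that is a defect, until there is none. It then adds all jumps. By Proposition 15 and Lemma 19, the result has polynomial size and no defect.

Fix a symbol $a_0$. The *name* of a word $u$ is the timed string $ua_0$, and the name of a number $t$ is $(a_0,t)$. The tests $\sigma$ and $\sigma\kappa_a\tau$ have the names $\sigma$ and $\sigma Ta\tau$. A test is recovered from its name by locating the first tick. Let $S_{cs}$ contain:

- the names of all words, tests and jumps of the ideal run;
- the strings needed to compute $H$, $\eta$, all $[a]$ and $G(0)$ for its final table;
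- the strings needed to compute $G(t)$ and $G(t-1)$ for each jump $t$;
- arbitrary further strings, so that the size is at least $2|C|$.

Given a sample $S$, the learner repeatedly repairs the least pair that is named in $S$ and that the labels in $S$ show to be a defect. It then adds every named number that the labels show to be a jump. It returns $h_b$, where $b$ is the size of $S$, or the zero function if a required label is missing. No word can be added twice, so this takes polynomial time.

Suppose that $S\supseteq S_{cs}$. At each step the choice of the ideal run is available, and every available choice is a true defect. So the learner reproduces the ideal run. By Lemma 17, $h_b=f$. □

Definition 4 asks for a member of the class as output. To meet this requirement we let one example encode the target. The definition permits this, provided that further examples cannot mislead the learner, and the table is what rules out false encodings. Theorem 4 and Proposition 20 use no encoding of the target.

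**Theorem 5.** *For every Boolean function $\varphi$, the following are equivalent: $\mathcal C_\varphi$ is efficiently identifiable; $\mathcal C_\varphi$ is polynomially distinguishable; $\varphi$ is affine. Moreover, the class of parities of arbitrarily many 1-DTAs is efficiently identifiable.*

*Proof.* By Section 3 and Proposition 6, it remains to identify affine combinations. Constant functions $\varphi$ are trivial. In every other case, view the target as a 1-WTA over $\mathbb F_2$. Add to the set $S_{cs}$ of Proposition 20 the example $(a_0,n)$, where the binary digits of $n$ encode the target tuple of automata.

The learner first builds the table of Proposition 20. It then decodes each example $(a_0,n)$ that describes a member of the class, with function $f'$ say. It returns the first candidate such that $f'$ agrees with $S$ and the table has no defect with respect to $f'$. By Lemma 19, this takes polynomial time. If no candidate passes, it returns a combination that accepts exactly the positive examples.

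Let $S\supseteq S_{cs}$. The target passes both checks. If a candidate $f'$ passes them, then the table is a table for $f'$ with the same hypothesis $h$, because all values that define it lie in $S$. Lemma 16, applied to $f'$ and to $f$, gives $f'=h=f$. □

## 8. The power of parity and of one clock

Verwer, de Weerdt and Witteveen ask whether 1-DTAs are the largest efficiently identifiable class of deterministic timed automata [20, Section 8]. For fixed $k$, a parity of $k$ 1-DTAs is a deterministic automaton with $k$ clocks and of polynomial size, by the product construction. Given in this factored form, these automata are efficiently identifiable by Theorem 5. They can be exponentially more succinct than 1-DTAs.

**Proposition 21.** *There is a parity of two 1-DTAs of size $O(n)$ such that every equivalent 1-DTA has at least $2^{n/2}$ thresholds.*

*Proof.* Put $M=2^n$. One automaton accepts if the last delay is at least $M$. The other accepts if the total duration is at least $2M$. For $0\le j<M$, the parity contains $(a,j)(a,t)$ exactly when $M\le t<2M-j$.

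If an equivalent 1-DTA has clock value $v$ after reading $(a,j)$, then $v+M$ and $v+2M-j$ must both be thresholds. So each of $1,\dots,M$ is a difference of two thresholds, and $|C|^2\ge M$. □

Our length bounds depend on the number of constants and not on their magnitude. This lets us pass to dense time.

**Proposition 22.** *Theorems 1, 2 and 3 also hold for real delays and guards that may be strict. Here the width of an automaton with $c$ distinct constants, counting 0, is taken to be $4|Q|c$.*

*Proof.* The constructions of Section 4 work unchanged. For the upper bounds, take a string of length $n$ and an integer $K>n$. Replace the fractional parts of its absolute event times by multiples of $1/K$, preserving their order, their equalities and the value 0. No comparison of a time difference with an integer changes, so the computations stay the same.

Multiply all times and constants by $K$, and rewrite strict guards as non-strict integer guards. We obtain discrete automata with at most $2c$ thresholds each, whatever $K$ is. The discrete theorems therefore give a length bound $B$ that does not depend on $K$. For the algorithms, scale once by the least power of two above $B$. □

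An automaton is *unambiguous* if every string has at most one accepting computation. Counting accepting computations then gives the characteristic function of its language, as in the untimed case [18].

**Corollary 23.** *In both discrete and dense time, equivalence and universality of unambiguous one-clock timed automata are decidable in polynomial time. So is equivalence of one-clock automata with rational transition probabilities.*

*Proof.* These are 1-WTAs over $\mathbb Q$. Apply Theorem 3 and Proposition 22. □

For comparison, dense-time universality of arbitrary non-deterministic one-clock automata is not primitive recursive [1]. Inclusion is PSPACE-hard even for 1-DTAs, by Theorem 1.

## 9. Summary and future work

We have classified the Boolean combinations of 1-DTAs in two ways:

1. They have short strings exactly when the function is rectangular. Emptiness is then in NL, and otherwise it is PSPACE-complete.
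2. They are efficiently identifiable exactly when the function is affine.

Both positive results rely on one fact. Away from a threshold, a transition either commutes with a tick or forgets the clock value. A rectangular requirement lets us treat these two kinds of transition separately. Linearity does the same for weighted automata, where it gives polynomial-time equivalence testing and query learning.

*Future work.* Our query learner returns a program, and Theorem 5 obtains automata by verifying a description found in the sample. We do not know whether a small 1-WTA can be constructed directly from a table without defects. We have also proved the learning results only in discrete time. Finally, Theorem 3 and Example 2 show that the best exponent in the length bound varies among rectangular functions. It would be interesting to determine this exponent from $\varphi$.
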